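\documentclass[preprint,authoryear,11pt,times]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\A{\mathcal A}
\def\N{\mathcal N}
\def\eps{\epsilon}
\def\la{\lambda}
\def\var{\mathbb{V}\mathrm{ar}}
\def\Pois{\mathrm{Pois}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{athm}{Theorem}
\renewcommand{\theathm}{A.\arabic{athm}}
\newtheorem{blem}{Lemma}
\renewcommand{\theblem}{B.\arabic{blem}}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}
\begin{frontmatter}

\title{Sharp double asymptotics for testing an abundance law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We test whether a sample of size $n$ with unlabelled classes comes from $m$ classes whose abundances are the quantiles of a law $G$. The alternatives have any number of classes and lie at total variation distance at least $\eps$, where $\eps$ is fixed outside a countable set and $m\to\infty$. If $G$ has $r\ge3$ finite moments and $n/m^{1-1/r}\to\la$, the best attainable power converges to that of a Poisson test determined by a truncated moment problem. If $n\log m/m\to\tau$, the sample determines a Hankel transform of the abundances on $(0,\tau)$, and under a heavy-tail condition on $G$ this interval is exact. When $G$ has a regular heavy-tailed density, for instance a lognormal or a power law, and $\eps$ is small, the power jumps from the level to one at $n\sim\tau^*(\eps)\,m/\log m$. Moreover $\eps^2\tau^*(\eps)\to\frac{\pi^2}{16}\left(\int\sqrt{y-y_0}\,dG\right)^2$ as $\eps\to0$, where $y_0$ is the left end of the support of $G$.
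\end{abstract}

\end{frontmatter}

\section{Preliminaries}

Goodness-of-fit problems with more classes than observations are common in ecology, immunology and linguistics. Having in mind data whose support depends on the sampling, \citet{RW} studied Pearson's statistic for $m$ classes and $n$ observations. They showed, under moment conditions, that its limit is degenerate, Poisson or Gaussian according to the limit of $n/\sqrt m$. Pearson's statistic, however, needs a list of the classes with a probability attached to each. When the classes are discovered by sampling there is no such list, and a hypothesis can only describe how the abundances are distributed. The classical proposals are the gamma law \citep{FCW}, the lognormal law \citep{Preston} and power laws. We ask how many observations it takes to test such a hypothesis, including the constant factor.

A {\em population} is a probability distribution $p$ on the positive integers. For an iid sample of size $n$ from $p$, let $N_i$ be the count of class $i$ and let
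$$
F_j=\#\{i:\ N_i=j\},\qquad j\ge1 .
$$
Since labels carry no information, a test is a function $\varphi(F_1,F_2,\ldots)\in[0,1]$, the probability of rejection.

Fix a law $G$ on $(0,\infty)$ with mean one, and put $\mu_j=\int y^j\,G(dy)$ and $G^{-1}(u)=\inf\{y:G((0,y])>u\}$. The null hypothesis is the population
$$
q_m(i)=\frac{y_{m,i}}{y_{m,1}+\cdots+y_{m,m}},\qquad y_{m,i}=G^{-1}(1-i/m),\qquad i=1,\ldots,m .
$$
Uniformly over intervals $I$, and for each $j$ with $\mu_j<\infty$,
\begin{equation}\label{null}
\#\{i:y_{m,i}\in I\}=mG(I)+O(1),\qquad \frac1m\sum_{i}y_{m,i}^j\to\mu_j,\qquad y_{m,1}^j=o(m).
\end{equation}

The {\em shape} $\nu_p$ of a population is the law of $mp(X)$ for $X\sim p$. We regard it as a point of the compact space $\mathcal S$ of probability measures on $[0,\infty]$ with the weak topology. The shapes of $q_m$ converge to $\nu(dy)=y\,G(dy)$. For $\nu',\nu''\in\mathcal S$ define
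$$
Q_{\nu'}(y)=\int_{(y,\infty)}\frac{\nu'(du)}{u},\qquad d(\nu',\nu'')=\int_0^\infty\left(Q_{\nu''}(y)-Q_{\nu'}(y)\right)_+dy .
$$
Since $mQ_{\nu_p}(y)=\#\{i:mp(i)>y\}$, the number $d(\nu_p,\nu_q)$ is the total variation distance between the decreasing rearrangements of $p$ and $q$. The function $d(\cdot,\nu)$ vanishes only at $\nu$ and is continuous on $\mathcal S$ by dominated convergence.

Fix a level $\alpha\in(0,1)$. The best power against a set $\A\subset\mathcal S$ is
$$
\Pi_{n,m}(\A)=\sup_{\varphi:\ \E_{q_m}\varphi\le\alpha}\ \ \inf_{p:\ \nu_p\in\A}\E_p\,\varphi .
$$
It is at least $\alpha$ and is nondecreasing in $n$. The main case is
$$
\A_\eps=\{\nu':\ d(\nu',\nu)\ge\eps\},\qquad 0<\eps<1 .
$$
By Scheff\'e's lemma $d(\cdot,\nu_{q_m})\to d(\cdot,\nu)$ uniformly. Thus, up to a change of $o(1)$ in $\eps$, these alternatives are all populations at total variation distance at least $\eps$ from every relabelling of $q_m$.

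Section 2 describes two kinds of thresholds. At $n\asymp m^{1-1/r}$ the $r$-th moment of the abundances becomes visible, and when $\mu_r<\infty$ the transition is Poissonian. At $n\asymp m/\log m$ a Hankel transform becomes visible on an interval of known length, and for heavy-tailed $G$ the transition is abrupt. Section 3 gives the resulting sample sizes, examples and a comparison with earlier work. Auxiliary results are collected in the appendices. Unless stated otherwise, limits are taken as $m\to\infty$ with $n=n_m$, and the constants $C,c>0$ may depend on $G$ and on other fixed parameters.

\section{Poissonian and logarithmic asymptotics}

Both impossibility proofs below use Poisson sampling. Suppose that $p_m$ is proportional to a finite list of weights whose sum, like that of the $y_{m,i}$, is asymptotic to $m$. Give each class of weight $y$ an independent $\Pois(by)$ count. We can choose $b\sim n/m$ so that for both lists the total count is at least $n$ with probability tending to one. A random subsample of size $n$ is then an ordinary sample, and its $(F_j)$ can be generated from those of the whole sample. Hence every test can be imitated under Poisson sampling, with a change of $o(1)$ in its level and power. We write $P_j(x)=e^{-x}x^j/j!$.

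We first treat $n\asymp m^{1-1/r}$. Put $\mu_j(\nu')=\int_{[0,\infty)}y^{j-1}\nu'(dy)$, so that $\mu_j(\nu)=\mu_j$. When $\mu_r<\infty$ define
\begin{align*}
\rho_r&=\sup\{d(\nu',\nu):\ \mu_j(\nu')=\mu_j\ \text{for}\ 1\le j\le r\},\\
v_r(\eps)&=\inf\{\mu_r(\nu'):\ \nu'\in\A_\eps,\ \mu_j(\nu')=\mu_j\ \text{for}\ 1\le j<r\}\in[0,\infty].
\end{align*}
The function $v_r$ is nondecreasing, so it has at most countably many discontinuities. For $\theta\le\theta'$ let $\Psi_\alpha(\theta,\theta')$ be the power of the most powerful randomized test of level $\alpha$ of $\Pois(\theta)$ against $\Pois(\theta')$, with $\Psi_\alpha(\theta,\infty)=1$. It is continuous in all three arguments.

\begin{theorem}\label{tha}
Let $r\ge3$, $\mu_r<\infty$ and $n/m^{1-1/r}\to\la\in(0,\infty)$. If $v_r$ is continuous at $\eps$, then
\begin{equation}\label{poislim}
\Pi_{n,m}(\A_\eps)\to\Psi_\alpha\left(\frac{\la^r}{r!}\,\mu_r,\ \frac{\la^r}{r!}\max\{\mu_r,v_r(\eps)\}\right).
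\end{equation}
Moreover, $\mu_r<v_r(\eps)<\infty$ whenever $\rho_r<\eps<\rho_{r-1}$.
\end{theorem}

\begin{proof}
We begin with the last assertion. A finite infimum $v_r(\eps)$ is attained, because a bound on $\mu_r(\nu')$ makes the lower moments uniformly integrable. If $v_r(\eps)\le\mu_r$, Lemma \ref{mom} applied to a minimizer with $v=\mu_r$ gives $\rho_r\ge\eps$. If $\eps<\rho_{r-1}$, the same lemma with $r-1$ in place of $r$ gives a finitely supported member of $\A_\eps$ with moments $\mu_1,\ldots,\mu_{r-1}$. Hence $v_r(\eps)<\infty$.

{\em An optimal test.} Let $U_j=\sum_i\binom{N_i}{j}$ count the $j$-sets of observations that lie in one class, and put $\theta_j=\binom nj m^{1-j}$. Then $\theta_j\to\infty$ for $j<r$ and $\theta_r\to\theta:=\la^r/r!$. Only overlapping $j$-sets are dependent, so
\begin{equation}\label{Uj}
\E_pU_j=\theta_j\,\mu_j(\nu_p),\qquad \var_pU_j\le C\left(1+n\max_ip(i)\right)^{j-1}\E_pU_j .
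\end{equation}
By \eqref{null}, $n\max_iq_m(i)\to0$. Under $q_m$ we therefore have $U_j/\theta_j\to\mu_j$ in probability for $j<r$ and $\E U_{r+1}\to0$. By Theorem \ref{birthday}, $U_r$ is asymptotically $\Pois(\theta\mu_r)$.

Fix $\alpha'<\alpha$. Reject if $U_{r+1}>0$, or if $|U_j/\theta_j-\mu_j|>\eta_m$ for some $j<r$. Otherwise apply to $U_r$ the upper-tail test of level $\alpha'$ for $\Pois(\theta\mu_r)$. If $\eta_m\to0$ slowly enough, the level tends to $\alpha'$.

Consider populations $p_m$ with shapes in $\A_\eps$, along a subsequence on which the shapes converge to some $\nu'\in\A_\eps$ and the probability of acceptance has a positive limit. Acceptance requires $U_{r+1}=0$, so $n\max_ip_m(i)$ is bounded. It also requires that $U_r$ not exceed a constant, so $\mu_r(\nu_{p_m})$ is bounded by \eqref{Uj} and Chebyshev's inequality. Consequently $U_j/\theta_j\to\mu_j(\nu')$ in probability for $j<r$. This forces $\mu_j(\nu')=\mu_j$, and hence $v_r(\eps)\le\mu_r(\nu')<\infty$.

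If $B$ is not an atom of $\nu'$, Theorem \ref{birthday} shows that the part of $U_r$ due to classes with $mp_m(i)\le B$ is asymptotically Poisson with mean $\theta\int_{[0,B]}y^{r-1}d\nu'$. Letting $B\to\infty$ and then $\alpha'\to\alpha$, we see that $\liminf\Pi_{n,m}(\A_\eps)$ is at least the right-hand side of \eqref{poislim} when $v_r(\eps)>\mu_r$. In the other case that side equals $\alpha$ and the inequality is trivial.

{\em No test is better.} We may assume $v_r(\eps)<\infty$. Let $v>\max\{\mu_r,v_r(\eps)\}$. By continuity of $v_r$ at $\eps$ and Lemma \ref{mom}, there is $\nu''=\sum_aw_a\delta_{z_a}$ with finitely many, and at least $r-1$, atoms $z_a>0$ such that
$$
d(\nu'',\nu)>\eps,\qquad \mu_j(\nu'')=\mu_j\quad(j<r),\qquad \mu_r(\nu'')=v .
$$
Solving a Vandermonde system, we find $w_{a,m}\to w_a$ with $m\sum_aw_{a,m}z_a^{j-1}=\sum_iy_{m,i}^j$ for $1\le j<r$. Let $p_m$ have $\lfloor mw_{a,m}/z_a\rfloor$ classes of weight $z_a$ for each $a$. Its shape tends to $\nu''$, and the power sums of orders $1,\ldots,r-1$ of the two lists of weights differ by $O(1)$.

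Use Poisson sampling. For both lists the means $x=by$ satisfy $\max x\to0$ and $\sum x^r=O(1)$, so with probability tending to one no count exceeds $r$. By Theorem \ref{roos} we may treat $F_1,\ldots,F_r$ as independent Poisson variables.

For $1\le j<r$, the function $P_j(x)$ differs by $O(x^r)$ from a linear combination of $x,\ldots,x^{r-1}$. The two means of $F_j$ thus differ by $O(1)$. Both tend to infinity, so the two laws of $F_j$ merge in total variation. The means of $F_r$ tend to $\theta\mu_r$ and $\theta v$. Hence $\limsup\Pi_{n,m}(\A_\eps)\le\Psi_\alpha(\theta\mu_r,\theta v)$, and we let $v$ decrease.
\end{proof}

When the moments are infinite or fail to determine $\nu$, larger samples are needed. The relevant object is then the Hankel transform
$$
H_{\nu'}(t)=\int J_0\left(2\sqrt{ty}\right)\nu'(dy),\qquad t>0,
$$
where $J_0$ is the Bessel function and $J_0(\infty)=0$. For each $t$ it is continuous in $\nu'\in\mathcal S$. Put
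$$
\N_\tau=\{\nu':\ H_{\nu'}=H_\nu\ \text{on}\ (0,\tau)\},\qquad R(\tau)=\max_{\nu'\in\N_\tau}d(\nu',\nu).
$$
Letting $t\to0$ shows that members of $\N_\tau$ have no mass at infinity. The heavy-tail condition is
\begin{itemize}
\item[(T)] for some $\beta\in(0,1/2)$ and all large $y$, $\ G([y,y+1])\ge\exp(-y^\beta)$.
\end{itemize}

\begin{theorem}\label{thb}
Let $n\log m/m\to\tau\in(0,\infty)$ and $\A\subset\mathcal S$.
\begin{itemize}
\item[(i)] If the closure of $\A$ is disjoint from $\N_\tau$, then $\Pi_{n,m}(\A)\to1$.
\item[(ii)] If (T) holds and the interior of $\A$ meets $\N_{\tau'}$ for some $\tau'>\tau$, then $\Pi_{n,m}(\A)\to\alpha$.
\end{itemize}
In particular, under (T), $\Pi_{n,m}(\A_\eps)$ tends to $1$ if $\eps>R(\tau)$ and to $\alpha$ if $\eps<R(\tau+)$.
\end{theorem}

\begin{proof}
(i) Fix $t\in(0,\tau)$. Put $s=tm/n=(t/\tau+o(1))\log m$ and $\omega=1-1/\log m$. With $L_j$ the Laguerre polynomials, define
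$$
\hat H(t)=\frac1n\sum_{j\ge1}jF_j\,\omega^{j-1}L_{j-1}(s).
$$
We show that $\hat H(t)-H_{\nu_p}(t)\to0$ in probability, uniformly over all populations $p$.

We have $j\omega^{j-1}\le\log m$, and $|L_j(s)|\le e^{s/2}$ by \eqref{lag}. Changing one observation therefore changes $\hat H(t)$ by at most $4e^{s/2}\log m/n$. The Efron--Stein inequality gives
$$
\var_p\hat H(t)\le 8e^s\log^2m/n=m^{t/\tau-1+o(1)}\to0 .
$$

Next, $\E_p\hat H(t)=\int\ell(y)\,\nu_p(dy)$, where $\ell(y)=\E\,\omega^{M}L_M(s)$ and $M$ is binomial with parameters $n-1$ and $y/m$. Let $x=(n-1)y/m$. If $x>\log^3m$, then $|\ell(y)|\le e^{s/2}\,\E\,\omega^M\le e^{s/2-\log^2m}\to0$. Otherwise the law of $M$ is within $x^2/(n-1)$ of $\Pois(x)$ in total variation, and \eqref{lag} yields
$$
\ell(y)=e^{-(1-\omega)x}J_0\left(2\sqrt{s\omega x}\right)+O\left(e^{s/2}n^{-1}\log^6m\right).
$$
Here $s\omega x/y\to t$ and $(1-\omega)x/y\to0$. As $J_0$ is continuous and vanishes at infinity, $\ell(y)-J_0(2\sqrt{ty})\to0$ uniformly in $y$. This proves the uniform consistency.

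By compactness of the closure of $\A$, there are $t_1,\ldots,t_k\in(0,\tau)$ and $\delta>0$ such that $\max_l|H_{\nu'}(t_l)-H_\nu(t_l)|>2\delta$ for all $\nu'\in\A$. The test that rejects when $\max_l|\hat H(t_l)-H_\nu(t_l)|>\delta$ has both error probabilities tending to zero.

(ii) {\em Step 1. Localizing the alternative.} Let $\nu'\in\N_{\tau'}$ be interior to $\A$. Fix $\tau_1\in(\tau,\tau')$ and $\gamma\in(2\beta,1)$, and take $\Phi$ from \eqref{Phi}. Put $\Phi_\eta(y)=\Phi(\eta\sqrt y)$ and
$$
\nu_1=\nu+\Phi_\eta\cdot(\nu'-\nu)\ge0 .
$$
For small $\eta$ and $0\le t\le\tau_1$, Lemma \ref{ann} shows that $\nu'-\nu$ annihilates $\Phi_\eta(y)J_0(2\sqrt{ty})$. Thus $\nu_1$ is a probability measure and $\nu_1\in\N_{\tau_1}$. Also $\nu_1\to\nu'$ as $\eta\to0$. Fix $\eta$ and an integer $k$ such that $\nu_2=\vartheta\nu_1+(1-\vartheta)\nu$, with $\vartheta=1-1/k$, is interior to $\A$.

From \eqref{lag} and \eqref{hankel} we get, for all $j\ge0$ and $a>0$,
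\begin{equation}\label{small}
\left|\int P_j(ay)\,(\nu_1-\nu)(dy)\right|=\left|\int_{\tau_1/a}^\infty e^{-s}L_j(s)\,(H_{\nu_1}-H_\nu)(as)\,ds\right|\le4e^{-\tau_1/(2a)} .
\end{equation}

{\em Step 2. The population.} Let $Y=(C_1\log m)^{2/\gamma}$, with $C_1$ so large that $\Phi_\eta\le1/m$ on $[Y,\infty)$. Call the $i$-th class of $q_m$ {\em common} if $y_{m,i}>Y$ or $k$ divides $i$, and {\em old} otherwise. By \eqref{null}, an interval $I\subset(0,Y]$ contains $\vartheta m\int_Iy^{-1}d\nu+O(1)$ old weights.

Let $\nu_1^*$ be $\nu_1$ with its mass on $[0,1/m)$ moved to the point $1/m$. Taking quantiles, choose finitely many {\em new} weights in $(0,Y]$ so that each interval $I\subset(0,Y]$ contains $\vartheta m\int_Iy^{-1}d\nu_1^*+O(1)$ of them. Let $p_m$ consist of the common and the new classes. Its total weight differs from $\sum_iy_{m,i}$ by $O(Y)$, and its shape tends to $\nu_2$. It suffices to show that under Poisson sampling the laws of $(F_j)$ for $q_m$ and $p_m$ merge in total variation.

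{\em Step 3. Means and covariances.} Let $D=\lceil8bY\rceil$, which is of order $(\log m)^{2/\gamma-1}$, so that $D/\log m\to\infty$. A Poisson variable with mean $x\le D/8$ exceeds $D$ with probability at most $x2^{-D}$. Hence, with probability tending to one, no old or new class has a count above $D$. For $1\le j\le D$ let $V_j$ be the number of old classes with count in $[j,D]$, and let $V'_j$ be the same for the new classes.

Let $j\ge1$ and $a\in\{b,2b\}$. The function $P_j(ay)$ has total variation at most $2$. For large $m$, the function $P_j(ay)/y=(a/j)P_{j-1}(ay)$ is bounded by one and is 1-Lipschitz. So replacing sums by integrals, replacing $\nu_1^*$ by $\nu_1$, and extending the integral beyond $Y$ each cost $O(1)$ in the identity
$$
\sum_{\rm new}P_j(ay)-\sum_{\rm old}P_j(ay)=\vartheta m\,\frac aj\int P_{j-1}(ay)\,(\nu_1-\nu)(dy)+O(1).
$$
Recall that $b\sim\tau/\log m$ and $\tau_1>\tau$. By \eqref{small}, uniformly in $j$, this difference is $O(m^{1/2-c})$ for $a=b$ and $O(m^{3/4})$ for $a=2b$. The covariances of $V$ and $V'$ involve only the sums of $P_j(by)$ and of
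$$
P_j(by)P_l(by)=\binom{j+l}{j}2^{-j-l}P_{j+l}(2by).
$$
Therefore the entries of the mean vectors of $V$ and $V'$ differ by at most $m^{1/2-c+o(1)}$, and those of their covariance matrices by at most $m^{3/4+o(1)}$.

{\em Step 4. Noise from the common classes.} For $1\le j\le D$ let group $j$ consist of the common classes with weight in $[j/b,j/b+1]$. The groups are disjoint. Since $1/b\to\infty$ and $(D/b)^\beta\le(9Y)^\beta=o(\log m)$, condition (T) shows that each has $m^{1-o(1)}$ members.

Call a class of group $j$ {\em hidden} if its count is $j-1$ or $j$. This has probability at least $c/\sqrt D$, and given that it happens the count is $j$ with probability between $1/2$ and $2/3$. Condition on the set of hidden classes and on the counts of all other common classes. This information has the same law under both hypotheses and is independent of $V$ and $V'$.

Let $Z_j$ be the number of hidden classes of group $j$ with count $j$. Conditionally, $Z_1,\ldots,Z_D$ are independent sums of independent indicators. With probability tending to one, all their variances are at least $\varsigma^2=m^{1-o(1)}$.

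Suppose that no old or new count exceeds $D$. Under $q_m$ the number of classes with count at least $j$ is then a known constant plus $V_j+Z_j$ for $j\le D$, and is known for $j>D$. The same holds under $p_m$ with $V'$ in place of $V$. By Theorem \ref{compare}, the total variation distance between $V+Z$ and $V'+Z$ is at most
$$
m^{o(1)}\left(\frac{1+m^{1/2-c}}{\varsigma}+\frac{m^{3/4}}{\varsigma^2}+\frac{n}{\varsigma^3}\right)\to0 .\qedhere
$$
\end{proof}

The radius $R(\tau)$ is defined by an extremal problem, which we now solve for large $\tau$. We need the following condition, which implies (T).
\begin{itemize}
\item[(D)] For some $y_0\ge0$, $G$ has a density $g$ that vanishes on $(0,y_0)$ and is continuous and positive on $(y_0,\infty)$. The function $(y+y^{3/2})g(y)$ is bounded, and $g(y)\ge\exp(-y^\beta)$ for some $\beta\in(0,1/2)$ and all large $y$.
\end{itemize}

\begin{theorem}\label{thc}
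Under (D),
$$
\lim_{\tau\to\infty}\sqrt\tau\,R(\tau)=\frac\pi4\int\sqrt{y-y_0}\;G(dy).
$$
\end{theorem}

\begin{proof}
Put $h=\pi/\sqrt\tau$, take $\nu'\in\N_\tau$ and let $\sigma=\nu'-\nu$. The estimates in Steps 1--4 are uniform in $\nu'$ as $h\to0$. We use the variable $z=\sqrt{y-y_0}$, which is imaginary for $y<y_0$. In this variable $\nu$ has the density $f(z)=2|z|\,y\,g(y)$ on $z>0$. As an even function on $\R$, $f$ is continuous and integrable, and $f(z)\le C\min\{1,|z|\}$.

By Lemma \ref{ann}, $\sigma$ annihilates every even entire function of $z$ that is bounded on $\R$ and is $O(e^{2\pi|z|/h})$. Let $S(z)=\sigma([0,y_0+z^2])$ for $z\ge0$. Since $\nu'\ge0$,
\begin{equation}\label{oneside}
S(z')-S(z)\ge-\int_z^{z'}f,\qquad 0\le z\le z' .
\end{equation}

{\em Step 1. The mass below $y_0$.} Put
$$
\kappa(\zeta)=\frac{e^{2\pi|\mathrm{Im}\,\zeta|}}{1+|\zeta|^2},\qquad w_0(s)=\int_{[0,y_0)}\kappa\left(\frac{s+z}{h}\right)d\nu',\qquad s\ge0 .
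$$
The function $K(z)=\sin^2(\pi z/h)/(\pi z/h)^2$ is nonnegative for real $z$ and is at least $\max\{1,c\kappa(z/h)\}$ for imaginary $z$. Moreover $\int Kd\nu'=\int Kd\nu=O(h^2\log(1/h))$. Since $\sigma$ annihilates $\cos(2\pi z/h)$, we also have $\int_{[0,y_0)}\cosh(2\pi|z|/h)\,d\nu'\le2$. These two facts give
\begin{equation}\label{gap}
0\le S(0)\le Ch^2\log(1/h),\qquad w_0(s)\le Ch^2\min\{\log(1/h),\,s^{-2}\}.
\end{equation}

{\em Step 2. Integrals of $S$.} Take $A^\pm$ from Lemma \ref{BS}, and put $E^\pm(x)=\left|A^\pm(x)-|x|\right|$. For $s,s'\ge0$, in either order, $\sigma$ annihilates
$$
T(z)=\frac h2\left[A^+\left(\frac{s'-z}h\right)+A^+\left(\frac{s'+z}h\right)-A^-\left(\frac{s-z}h\right)-A^-\left(\frac{s+z}h\right)\right].
$$
Let $T_0(z)=\max\{s',z\}-\max\{s,z\}$ for $z\ge0$, and $T_0(z)=s'-s$ for imaginary $z$. Then $\int T_0\,d\sigma=\int_s^{s'}S$, and $T\ge T_0$ for $z\ge0$. We write $\int T_0\,d\sigma=\int(T-T_0)\,d(\nu-\nu')$ and drop the nonpositive contribution of $\nu'$ on $[y_0,\infty)$. This gives
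\begin{equation}\label{intS}
\int_s^{s'}S\le\frac h2\int_\R\left[E^+\left(\frac{s'-z}h\right)+E^-\left(\frac{s-z}h\right)\right]f(z)\,dz+Ch\left(w_0(s)+w_0(s')\right).
\end{equation}

We draw two consequences. First, let $I\subset(0,\infty)$ be a fixed compact interval and $f_I=\max_If$. Since $\int(E^++E^-)=1/4$,
\begin{equation}\label{local}
\left|\int_s^{s'}S\right|\le\Lambda:=\frac{h^2}{8}f_I+o(h^2),\qquad s,s'\in I .
\end{equation}
Second, put $w(s)=w_0(s)+\int_\R\kappa((s-z)/h)f(z)\,dz$, so that $w\le Ch$. Then for all $s,s'\ge0$,
\begin{equation}\label{global}
\left|\int_s^{s'}S\right|\le Ch\left(w(s)+w(s')\right)\le Ch^2,\qquad |S(s)|\le Cw(s).
\end{equation}
For the last bound, use \eqref{oneside} to compare $S(s)$ with the averages of $S$ over $[s,s+h]$ and $[s-h,s]$, and note that $w(s\pm h)\le Cw(s)$. When $s<h$, the lower bound comes from $S(s)\ge-\int_0^hf$ instead.

Let $y_*=\max\{y_0,h^{4/3}\}$ and $z_*=\sqrt{y_*-y_0}$. We claim that for fixed $B>1$, with $C$ independent of $B$,
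\begin{equation}\label{ends}
\int_{[z_*,1/B]\cup[B,\infty)}|S|\,\frac zy\,dz\le\frac{Ch}{B}+o(h).
\end{equation}
On $[B,\infty)$ this follows from $z/y\le1/B$, \eqref{gap} and the integrability of $f$. On $[z_*,1/B]$ it follows from $w\le Ch$ if $y_0>0$. If $y_0=0$, it follows from $w(z)\le Ch(z+h\log(1/h))\le Chz$.

{\em Step 3. The distance in terms of $S$.} For $y\ge y_*$, integration by parts gives
$$
Q_\nu(y)-Q_{\nu'}(y)=\frac{S(z)}{y}-\Gamma(y),\qquad \Gamma(y)=\int_z^\infty S(s)\,\frac{2s\,ds}{(s^2+y_0)^2}.
$$
Integrating by parts once more and using \eqref{global}, we get $|\Gamma(y)|\le Ch^2y^{-3/2}$ and $\left|\int_{y_*}^\infty S\,dy/y\right|\le Ch^2y_*^{-1/2}=o(h)$.

The interval $[0,y_*]$ contributes $o(h)$ to $d(\nu',\nu)$. If $y_0=0$, this is because $Q_\nu\le1$. If $y_0>0$, then $Q_\nu-Q_{\nu'}$ is nondecreasing on $[0,y_0]$, so the contribution is at most $S(0)+y_0|\Gamma(y_0)|$. Since $2S_+=|S|+S$ and $dy=2z\,dz$, we conclude that
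\begin{equation}\label{dS}
d(\nu',\nu)=\frac12\int_{y_*}^\infty|\sigma([0,y])|\,\frac{dy}{y}+o(h)=\int_{z_*}^\infty|S|\,\frac zy\,dz+o(h).
\end{equation}

{\em Step 4. The upper bound.} Fix $I$ as in \eqref{local}. By \eqref{oneside}, apart from the endpoints of $I$, the sets $\{S>0\}\cap I$ and $\{S<0\}\cap I$ are unions of nondegenerate intervals. Let $J$ be a maximal interval with $S>0$ whose right end $z'$ is interior to $I$. Then $S(z')\le0$, so $S(z)\le f_I(z'-z)$ on $J$. Therefore
$$
\int_J|S|\le\min\left\{\Lambda,\ \tfrac12f_I|J|^2\right\}\le|J|\sqrt{\Lambda f_I/2}.
$$
The same bound holds for a maximal interval with $S<0$ whose left end is interior to $I$. At most two intervals remain, and each contributes at most $\Lambda$. Hence $\int_I|S|\le\frac h4f_I|I|+o(h)$.

Now partition $[1/B,B]$ into short intervals, use \eqref{ends} and \eqref{dS}, and let $B\to\infty$. We obtain
$$
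\limsup_{\tau\to\infty}\frac{R(\tau)}{h}\le\frac14\int_0^\infty\frac zy\,f(z)\,dz=\frac14\int\sqrt{y-y_0}\;G(dy).
$$

{\em Step 5. The lower bound.} Fix $y_1>y_0$. From now on let $y=y_1+z^2$ and $f_1(z)=2|z|\,y\,g(y)$. Let $\delta>0$, and let $k\ge0$ be an even continuous function of compact support with $z^2k(z)\le(1-\delta)f_1(z)$. Take $\Phi$ from \eqref{Phi} with $\gamma>2\beta$, and put
$$
u(z)=z^2\,\frac{\int k(z-x/B)\,\Phi(x)\,dx}{\int\Phi(x)\,dx}.
$$
This function is even, nonnegative, rapidly decreasing, and entire of some finite exponential type $\xi$. As $B\to\infty$, $u/z^2\to k$ uniformly, and $u/z^2\le CB\exp(-c|Bz|^\gamma)$ outside a fixed bounded set. On the other hand, $f_1/z^2$ is bounded away from zero on bounded sets and exceeds $\exp(-C|z|^{2\beta})$ for large $|z|$. So $u\le f_1$ once $B$ is large, and we fix such a $B$.

Put $h_1=2\pi/(2\sqrt\tau+\xi+1)\sim h$. Let $\sigma$ be the image under $z\mapsto y$ of the signed measure
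$$
u(z)\left(h_1\sum_{l\ge1}\delta_{lh_1}(dz)-dz\right),\qquad z>0 .
$$
Then $\nu+\sigma\ge0$. By the Poisson summation formula, $\sigma$ annihilates $J_0(2\sqrt{ty})$ for $0\le t\le\tau$. Hence $\nu+\sigma\in\N_\tau$. By the Euler--Maclaurin formula, uniformly for bounded $z$,
$$
\sigma([0,y])=h_1u(z)\left(\tfrac12-\{z/h_1\}\right)+O(h_1^2),
$$
where $\{\cdot\}$ is the fractional part. The mean of $|\frac12-\{x\}|$ is $\frac14$, so the first form of \eqref{dS} gives
$$
\liminf_{\tau\to\infty}\frac{R(\tau)}h\ge\frac14\int_0^\infty\frac zy\,u(z)\,dz .
$$
By the choice of $\delta$, $k$ and $B$, the integral can be made arbitrarily close to $\int_{(y_1,\infty)}\sqrt{y-y_1}\,G(dy)$. Letting $y_1\downarrow y_0$ completes the proof.
\end{proof}

\section{Discussion}

The theorems translate into sample sizes as follows. Fix a power $\alpha_1\in(\alpha,1)$, and let $n_m^*(\eps)$ be the least $n$ with $\Pi_{n,m}(\A_\eps)\ge\alpha_1$.

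\begin{cor}[\bf Required sample size]\label{cor}
For all $\eps\in(0,1)$ outside a countable set the following statements hold.
\begin{itemize}
\item[(a)] If $r\ge3$, $\mu_r<\infty$ and $\rho_r<\eps<\rho_{r-1}$, then $n_m^*(\eps)\sim\la^*m^{1-1/r}$. Here $\la^*$ is the unique $\la$ for which the limit in \eqref{poislim} equals $\alpha_1$.
\item[(b)] Let all $\mu_r$ be finite. If $\nu$ is determined by its moments among laws on $[0,\infty)$, then (a) applies for some $r$. Otherwise $n_m^*(\eps)\ge m^{1-o(1)}$ for small $\eps$.
\item[(c)] If (T) holds and $\eps<R(0+)$, then, whatever $\alpha$ and $\alpha_1$ are,
$$
n_m^*(\eps)\sim\tau^*(\eps)\,\frac{m}{\log m},\qquad \tau^*(\eps)=\sup\{\tau:R(\tau)>\eps\}\in(0,\infty).
$$
\end{itemize}
Under (D) we have $R(0+)>0$ and
$$
\lim_{\eps\to0}\eps^2\tau^*(\eps)=\frac{\pi^2}{16}\left(\int\sqrt{y-y_0}\;G(dy)\right)^2 .
$$
\end{cor}

\begin{proof}
In (a) the limit in \eqref{poislim} passes continuously from $\alpha$ to $1$ as $\la$ grows. It is strictly increasing, because by the Neyman--Pearson lemma a test that ignores a final stretch of a Poisson process is not most powerful. It remains to use monotonicity in $n$.

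In (b), Lemma \ref{mom} with $\nu'=\delta_0$ gives $\rho_2=1$. In the determinate case $\rho_r\to0$ by the method of moments. In the other case $\inf_r\rho_r>0$, and for smaller $\eps$ the limit in \eqref{poislim} is $\alpha$ for every $r$.

In (c), the compact sets $\N_\tau$ decrease to $\{\nu\}$ by Lemma \ref{ann} and uniqueness of the cosine transform. Thus $R(\tau)\to0$. Exclude the countably many values that $R$ takes on nondegenerate intervals and apply Theorem \ref{thb}. The last assertion follows from Theorem \ref{thc}.
\end{proof}

\begin{example}
For equiprobable classes $G=\delta_1$, $\rho_2=1$ and $\rho_3=0$. The threshold is $m^{2/3}$, and the limiting power is $\Psi_\alpha(\la^3/6,\la^3v_3(\eps)/6)$ at continuity points of $v_3$. Here $v_3(\eps)-1$ is the least variance of a shape in $\A_\eps$ with mean one. Pearson's statistic equals $2mU_2/n+m-n$, and its Poisson limit at $n\asymp\sqrt m$ in \citet{RW} is the analogue for $r=2$ of the limit of $U_r$ used above. When the number of classes is unrestricted, an alternative can match $\E U_2$. Pearson's statistic then serves only as the first stage of the optimal test, and the power is decided by triple coincidences.

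For a gamma law, $\nu$ has an exponential moment. By part (b), the threshold is again of the form $m^{1-1/r}$, with $r$ depending on $\eps$.
\end{example}

\begin{example}
The lognormal law whose logarithm has variance $s^2$ satisfies (D) with $y_0=0$, and $\int\sqrt y\,dG=e^{-s^2/8}$. Thus
$$
\tau^*(\eps)\sim\frac{\pi^2e^{-s^2/4}}{16\,\eps^2},\qquad \eps\to0 .
$$
The power law $q_m(i)\propto i^{-a}$ with $0<a<1$, which is the example of \citet{RW}, has $G^{-1}(u)=(1-a)(1-u)^{-a}$. It satisfies (D) with $y_0=1-a$. With $\mathrm B$ the beta function,
$$
\tau^*(\eps)\sim\frac{\pi^2(1-a)}{16\,a^2\eps^2}\,\mathrm B\left(\frac1a-\frac12,\frac32\right)^2,\qquad\eps\to0 .
$$
For $a=1/2$ this is $\pi^4/(512\,\eps^2)$.
\end{example}

\begin{remark}
Theorem \ref{thb}(i) allows nuisance parameters. Suppose that the shapes of a composite null have all their limit points in a compact set $\mathcal K$. Suppose also that no member of the closure of $\A$ has the same transform on $(0,\tau)$ as a member of $\mathcal K$. By compactness, finitely many values $H(t_l)$ separate the two sets by a positive margin, and $\hat H$ gives a consistent test. Part (ii) applies to any null that contains the sequence $q_m$.
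\end{remark}

We now turn to earlier work. Limits of shapes belong to the theory of large numbers of rare events of \citet{Khm}. Chi-square statistics built on the $F_j$ are a traditional check of abundance models; see, for instance, \citet{HP}. \citet{Gao} constructed unlabelled goodness-of-fit tests for a fixed number of classes. For uniformity on a known alphabet, sharp constants were found by \citet{GP} and \citet{Kipnis}, and \citet{BCW} gave a test that adapts to every alternative up to logarithmic factors.

The exponents $1-1/r$ arise in the moment-matching lower bounds of \citet{RRSS} and \citet{PV}. Our use of Roos's inequality follows the latter paper. The order $m^{2/3}$ for uniformity on an unknown support is due to \citet{BC}, and \citet{DKS} found its dependence on $\eps$ up to constants. Theorem \ref{tha} adds the exact limiting power, for every law with enough moments.

The order $m/\log m$ for estimating entropy and support size was discovered by \citet{VV}. They also introduced normal approximation of $(F_j)$ as a route to lower bounds, and Theorem \ref{compare} is a simple variant of their rounding argument. \citet{HJW} showed that the sorted probabilities can be estimated at the rate $\sqrt{m/(n\log n)}$. \citet{WY} and \citet{FH} treated estimation and testing of the support size. These are worst-case results, and they leave constant or larger factors undetermined. Laguerre polynomials appear in the lower bounds of \citet{VV} and \citet{JPW}. In Theorem \ref{thb} the single inequality $|L_j(s)|\le e^{s/2}$ controls both the test and the lower bound, which is why the constants agree. We know of no earlier sharp constant for a goodness-of-fit problem at this scale.

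By Lemma \ref{ann}, $\N_\tau$ is the set of even solutions of the extension problem of \citet{Krein} for the characteristic function of $\pm\sqrt y$ under $\nu$. Step 4 in the proof of Theorem \ref{thc} adapts a comparison argument familiar in approximation theory \citep[see][]{Korn}.

\begin{remark}
Some cases are not settled here. For a heavy-tailed law, Corollary \ref{cor} gives no sharp threshold when $\eps$ lies between $R(0+)$ and the infimum of the $\rho_r$ with $\mu_r<\infty$, should that interval be nonempty. We have not proved Theorem \ref{thb}(ii) without (T), nor described the power inside the critical window. Finally, the constant $\pi^2/16$ refers to letting first $m\to\infty$ and then $\eps\to0$.
\end{remark}

\appendix

\section{Limit Theorems}

\begin{athm}[\bf Multiple coincidences]\label{birthday}
Fix $r\ge2$. Let $I$ be a set of classes, depending on $n$ as $p$ may, with $n\max_{i\in I}p(i)\to0$ and $\binom nr\sum_{i\in I}p(i)^r\to\theta<\infty$. Then $\sum_{i\in I}\binom{N_i}r$ converges in law to $\Pois(\theta)$.
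\end{athm}

This follows from Theorem 1 of \citet{AGG}, applied to the indicators indexed by $r$-sets of observations, with overlapping sets as neighbours. In their notation, $b_1=O(1/n)$, $b_2=O(n\max_Ip)$ and $b_3=0$. The next bound is a consequence of Theorem 1 of \citet{Roos}.

\begin{athm}[\bf Multivariate Poisson approximation]\label{roos}
Let $\xi_1,\ldots,\xi_k$ be independent with values in $\{0,1,\ldots,r\}$. The vector $(\#\{i:\xi_i=j\})_{j=1}^r$ is within total variation distance $C\sum_{j=1}^r\max_i\P(\xi_i=j)$ of a vector of independent Poisson variables with the same means. The constant $C$ is absolute.
\end{athm}

\begin{athm}[\bf Comparison under added noise]\label{compare}
Let $V$ and $V'$ be finite sums of independent random vectors in $\{0,1\}^D$, each having at most $M$ nonzero summands in expectation. Suppose that their means differ entrywise by at most $\Delta_1$ and their covariance matrices by at most $\Delta_2$. Let $Z$ be independent of both. Suppose that its coordinates are independent, and that each is a sum of independent indicators and has variance at least $\varsigma^2$. Then, with $C$ absolute,
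$$
d_{TV}(V+Z,V'+Z)\le CD^3\left(\frac{1+\Delta_1}{\varsigma}+\frac{\Delta_2}{\varsigma^2}+\frac{M}{\varsigma^3}\right).
$$
\end{athm}

\begin{proof}
Let $\tilde Z$ be Gaussian with the mean and covariance of $Z$. By Theorem 7.1 of \citet{CGS}, each $Z_j$ is within $C/\varsigma$ in total variation of $\tilde Z_j$ rounded to the nearest integer. Rounding commutes with adding an integer vector, so at a cost of $CD/\varsigma$ we may replace $Z$ by $\tilde Z$.

For a Borel set $B$, the partial derivatives of order $k\le3$ of $\psi(v)=\P(v+\tilde Z\in B)$ are bounded by $C\varsigma^{-k}$. Replacing a summand $\xi$ of $V$ by a Gaussian vector with the same mean and covariance therefore changes $\E\psi(V)$ by at most $CD^3\varsigma^{-3}\P(\xi\ne0)$. We do this for all summands of $V$ and of $V'$. Gaussian interpolation between the two resulting vectors costs at most $CD\Delta_1/\varsigma+CD^2\Delta_2/\varsigma^2$.
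\end{proof}

\section{Moments and Entire Functions}

\begin{blem}\label{mom}
Let $r\ge2$, $\nu'\ne\nu$, $\mu_j(\nu')=\mu_j$ for $1\le j<r$, and $\max\{\mu_r,\mu_r(\nu')\}\le v<\infty$. Every neighbourhood of $\nu'$ contains a measure $\nu''$ with $\mu_j(\nu'')=\mu_j$ for $1\le j<r$ and $\mu_r(\nu'')=v$, whose support is a finite subset of $(0,\infty)$ with at least $r-1$ points.
\end{blem}

\begin{proof}
We may take the neighbourhood to be open and convex. It contains $\nu_1=(1-\delta)\nu'+\delta\nu$ for small $\delta>0$. Let $k=r$ if $\mu_r=\mu_r(\nu')=v$, and $k=r-1$ otherwise. The nonzero measure $\nu'-\nu$ annihilates polynomials of degree below $k$, so its support has at least $k+1$ points. Hence $\nu_1$ charges $k$ disjoint compact intervals $I_1,\ldots,I_k\subset(0,\infty)$. The matrix $(\int_{I_l}y^{j-1}d\nu_1)_{j,l\le k}$ is invertible, since its determinant is an integral of Vandermonde determinants of one sign.

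Approximate $\nu_1$, separately on each $I_l$ and on the rest, by measures with finite support in $(0,\infty)$, with convergence of $\mu_1,\ldots,\mu_r$. Multiplying the $k$ pieces by factors that tend to one restores $\mu_1,\ldots,\mu_k$ exactly. If $k=r$ we are done.

Otherwise $\mu_r(\nu_1)<v$, and we obtain an approximation whose $r$-th moment is below $v$. Adding a mass $vB^{1-r}$ at a distant point $B$ before the correction gives one whose $r$-th moment is above $v$. A convex combination of the two is the required measure.
\end{proof}

\begin{blem}\label{ann}
If $\nu'\in\N_\tau$, then $\int T\,d(\nu'-\nu)=0$ for every entire function $T$ that is bounded on $[0,\infty)$ and satisfies $|T(y)|\le C\exp(2\sqrt{\tau|y|})$.
\end{blem}

\begin{proof}
Integrate the identity $\int_0^\xi sJ_0(sx)(\xi^2-s^2)^{-1/2}ds=x^{-1}\sin(\xi x)$, with $x=\sqrt y$, against $\nu'-\nu$, and differentiate in $\xi$. This shows that $\nu'-\nu$ annihilates $\cos(\xi\sqrt y)$ for $0\le\xi\le2\sqrt\tau$. For $0<\delta<1$ the function
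$$
T\left((1-\delta)^2x^2\right)\left(\frac{\sin(\delta\sqrt\tau x)}{\delta\sqrt\tau x}\right)^2
$$
is even, integrable and of exponential type at most $2\sqrt\tau$. By the Paley--Wiener theorem it is an integral of such cosines with a bounded weight. Now let $\delta\to0$ and use dominated convergence.
\end{proof}

\subsection*{\bf Laguerre polynomials}
For $s,x\ge0$ \citep[formulas (7.21.3) and (5.1.16)]{Szego},
\begin{equation}\label{lag}
|L_j(s)|\le e^{s/2},\qquad \sum_{j\ge0}P_j(x)L_j(s)=J_0\left(2\sqrt{sx}\right).
\end{equation}
Expanding $J_0$ in its power series and using $\int_0^\infty e^{-s}L_j(s)s^kds=(-1)^jk!\binom kj$, one also gets
\begin{equation}\label{hankel}
P_j(x)=\int_0^\infty e^{-s}L_j(s)\,J_0\left(2\sqrt{sx}\right)ds .
\end{equation}

\subsection*{\bf A cutoff of exponential type}
The following construction goes back to \citet{Ingham}. For $0<\gamma<1$ let
\begin{equation}\label{Phi}
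\Phi(x)=\prod_{k\ge1}\left(\frac{\sin(xk^{-1/\gamma})}{xk^{-1/\gamma}}\right)^2 .
\end{equation}
This function is even and entire, with $|\Phi(\zeta)|\le e^{C|\zeta|}$. On the real line $0\le\Phi\le\Phi(0)=1$. Also $\Phi(x)\le C\exp(-c|x|^\gamma)$, because the factors with $k\le(|x|/e)^\gamma$ are at most $e^{-2}$.

\subsection*{\bf One-sided approximation of $|x|$}
The functions below are extremal functions of Beurling--Selberg type; see \citet{Vaaler} and \citet{Littmann}. We recall why they have the properties that we use.

\begin{blem}\label{BS}
There are even entire functions $A^\pm$ such that $A^-(x)\le|x|\le A^+(x)$ on $\R$, $\int_\R(A^+-A^-)=1/4$, and
$$
|A^\pm(\zeta)-\zeta|\le C\,\frac{e^{2\pi|\mathrm{Im}\,\zeta|}}{1+|\zeta|^2}\qquad\text{for}\ \ \mathrm{Re}\,\zeta\ge0 .
$$
\end{blem}

\begin{proof}
With the trigamma function $\psi_1(\zeta)=\sum_{k\ge0}(\zeta+k)^{-2}$, put
\begin{align*}
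A^-(\zeta)&=\zeta-\pi^{-2}\sin^2(\pi\zeta)\left(2\zeta\psi_1(\zeta)-\zeta^{-1}-2\right),\\
A^+(\zeta)&=\zeta+2\pi^{-2}\cos^2(\pi\zeta)\left(1-\zeta\psi_1(\zeta+\tfrac12)\right).
\end{align*}
Both are entire, and the reflection formula for $\psi_1$ shows that they are even. The inequalities follow from $\psi_1(x)>x^{-1}+\frac12x^{-2}$ and $\psi_1(x+\frac12)<x^{-1}$ for $x>0$. The bound follows from $\psi_1(\zeta)=\zeta^{-1}+\frac12\zeta^{-2}+O(|\zeta|^{-3})$ in the right half-plane.

The functions $|x|-A^-$ and $|x|-A^+$ vanish at the integers and at the half-integers, respectively. Since $A^\pm$ have exponential type $2\pi$, both differences have Fourier transform $-2/\xi^2$ for $|\xi|\ge2\pi$. Poisson summation gives their integrals as $1/6$ and $-1/12$.
\end{proof}

\end{document}
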